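\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{An elementary proof of the error bounds for the high-dimensional Potts model using two-stage sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of a protein mutation can be scored by an energy difference in a Potts model. \citet{dai} fit this model by node-wise multinomial regression with a sparse group Lasso penalty, and obtain $\ell_1$ and $\ell_2$ error bounds with sharp logarithmic factors. Their analysis adapts oracle inequalities built on order statistics of the score. We give a short proof of the same bounds that needs no order statistics. By sampling first a site and then coordinates within it, we write each point of one ball as an average of points from a small finite set. A Chernoff bound on that set controls the noise, and convexity keeps the estimator in the ball. The only result quoted is Hoeffding's inequality. The proof gives explicit constants, treats all sites simultaneously, and shows how the eigenvalue constant of the design enters the sample size.
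\end{abstract}

\section{Introduction}

In an alignment of related proteins, each sequence assigns one of $K+1$ states to each of $d$ sites. The Potts model describes such data through single-site effects and a $K\times K$ block of couplings for each pair of sites. Most blocks are expected to vanish, and the others to have few nonzero entries. \citet{dai} exploit both kinds of sparsity by regressing each site on the rest with the sparse group Lasso of \citet{simon}.

Their main result, Theorem 3.1, bounds the error of this estimator. For $s$ nonzero couplings in $s_g$ blocks, the squared $\ell_2$ error is governed by
\[
n^{-1}\{s_g\log(ed/s_g)+s\log(es_gK^2/s)\}.
\]
The difficulty lies in the ratios inside the logarithms, which are lost if one bounds the largest coordinate of the score. In this paper they come from counting multisets.

\subsection{Related works on error bounds under double sparsity}

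Node-wise regression was analyzed for the Ising model by \citet{ravikumar}, and \citet{cai} established the minimax lower bound for double sparse linear regression. For the Lasso, \citet{blt} obtained the factor $\log(ep/s)$ from the decreasing rearrangement of the score. \citet{li} extended that method to the sparse group Lasso with Gaussian noise. They sort the score in three ways, bound two families of order statistics at every sparsity level, and assemble a sorted envelope that is valid with probability $1/2$. Gaussian concentration then raises the probability. \citet{dai} adapt these two papers to multinomial responses, and we know of no other proof of their theorem. We have not seen their supplement, so our comparison rests on their main text and on \citet{li}.

The tools used here have a long history. Approximating a convex combination by a random average is Maurey's empirical method \citep{pisier}, which \citet{huang} applied to $\ell_1$-penalized regression. Closest to our argument is \citet{bellec}, who combines Maurey's method with a count of multisets to get sharp logarithms for convex hulls and the constrained Lasso. \citet{li} also use Maurey's method, for the different purpose of comparing eigenvalue conditions. Subtracting a quadratic term from the noise before taking a maximum is the offset device of \citet{liang}. Localization by convexity follows \citet{vdg}, and the entrywise comparison of Gram matrices is standard \citep{bvdg}.

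\subsection{Our contributions}

We replace the rearrangement analysis by a two-stage form of Maurey's method whose sampling weights are the terms of the penalty itself. Choosing sites accounts for the first logarithm in the rate, and choosing coordinates accounts for the second. The noise then has to be controlled only at finitely many points. An elementary moment generating function bound does this directly for multinomial responses, with the correct variance. No sorted norms, nets, symmetrization, peeling or concentration of Lipschitz functions are needed. The curvature of the likelihood comes from a one-variable inequality for $e^u-1-u$.

Section~\ref{sec:method} recalls the model and the estimator. Section~\ref{sec:theory} states the theorem and compares it with the original formulation, and Section~\ref{sec:dis} discusses its scope. The complete proof is in Section~\ref{sec:proof} of the Supplementary Material below.

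\section{Methodology}\label{sec:method}

\subsection{Potts model}

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. Encode the state of site $j$ by $z_j\in\{0,1\}^K$, where $z_{jk}=1$ indicates state $k\in[K]$ and $z_j=0$ indicates the reference state $0$. The model is
\[
P(z)\propto\exp\Big\{\sum_{j}\sum_{k}\theta_{jk}z_{jk}+\sum_{j<r}\sum_{k,l}\gamma_{jr,kl}z_{jk}z_{rl}\Big\},
\qquad \gamma_{rj,lk}=\gamma_{jr,kl},
\]
and the exponent is called the energy. Given the other sites, site $j$ takes state $k$ with probability proportional to $e^{\zeta_{jk}}$, where
\[
\zeta_{j0}=0,\qquad \zeta_{jk}=\theta_{jk}+\sum_{r\ne j}\sum_l\gamma_{jr,kl}z_{rl}\quad(k\in[K]).
\]
We observe $n$ independent sequences $z^{(1)},\dots,z^{(n)}$. A star marks the true parameters.

\subsection{Node-wise sparse multinomial regression}

Fix a site $j$ and put $p=(d-1)K+1$. Let $y_i=z_j^{(i)}$, and let $x_i\in\{0,1\}^p$ consist of a leading $1$ followed by the vectors $z_r^{(i)}$, $r\ne j$. Arrange the parameters of site $j$ in a $K\times p$ matrix $\Gamma=(\theta_j,\gamma_j)$, so that $\Gamma x_i$ is the vector of logits. This matrix has $d$ blocks: the column $\Gamma_{(j)}=\theta_j$, and $\Gamma_{(r)}=(\gamma_{jr,kl})_{k,l}$ for $r\ne j$. All matrix norms are entrywise.

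With $\psi(\zeta)=\log(1+\sum_{k=1}^Ke^{\zeta_k})$, the estimator $\widehat\Gamma=(\widehat\theta_j,\widehat\gamma_j)$ minimizes $F=\ell+h$, where
\begin{equation}\label{eq:est}
\ell(\Gamma)=\frac1n\sum_{i=1}^n\{\psi(\Gamma x_i)-y_i^\T\Gamma x_i\},\qquad
h(\Gamma)=\sum_{r\ne j}\{\lambda\|\Gamma_{(r)}\|_1+\lambda_g\|\Gamma_{(r)}\|_2\}.
\end{equation}

\section{Theoretical Guarantee}\label{sec:theory}

\subsection{Preliminaries and assumptions}

Let $s,s_g$ be positive integers with $s_g\le d-1$ and $s_g\le s\le s_gK^2$. For every $j$, suppose that $\gamma_j^*$ has at most $s$ nonzero entries, lying in at most $s_g$ blocks. Write $s^\circ=s+K$, $s_g^\circ=s_g+1$ and $s_0^\circ=s^\circ/s_g^\circ$. The following assumptions are those of \citet{dai}.

\begin{assumption}\label{as:eigen}
There is $c_\lambda>0$ such that, at every site, $\Sigma=\E x_1x_1^\T$ has smallest eigenvalue at least $c_\lambda$.
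\end{assumption}

\begin{assumption}\label{as:margin}
There is an absolute constant $C_0>0$ such that, with probability above $1-M_n$, where $M_n\to0$, the true logits satisfy $|\zeta_{jk}^{(i)}|\le C_0$ for all $i,j,k$. On this event, $c_*>0$ is a lower bound for the conditional probabilities of all $K+1$ states.
\end{assumption}

In particular $c_*\le1/(K+1)$. Let $\sigma^2=\max_{i,k}\operatorname{Var}(y_{ik}\mid x_i)$, fix $\eta\in(0,1/2)$, and set
\begin{equation}\label{eq:L}
L=\frac{2}{s_0^\circ}\log\frac{4ed}{s_g^\circ}+\log\frac{2eK^2}{s_0^\circ},
\qquad
\lambda_\sharp=\frac{40\sigma}{\eta}\sqrt{\frac Ln}.
\end{equation}

\begin{remark}
We correct two evident misprints in \citet{dai}. Their loss is displayed as a sum, although a tuning parameter of order $n^{-1/2}$ belongs with the average in \eqref{eq:est}. Their display for $\lambda_\sharp$ omits the square root on $L$, which is present in their rate and in the corresponding parameter of \citet{li}.
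\end{remark}

\subsection{Guarantees on estimated parameters}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:eigen} and~\ref{as:margin} hold, and take $\lambda=2\lambda_\sharp$ and $\lambda_g=\sqrt{s/s_g}\,\lambda$. There are $c,C>0$, depending only on the constants $\eta$ and $C_0$, with the following property. If
\begin{equation}\label{eq:n}
s^\circ\le c\,c_\lambda c_*\sqrt{n/\log(dK)},
\end{equation}
then with probability at least $1-3\{(d-1)K+1\}^{-1}-M_n$, at every site $j$ a minimizer of $F$ exists, and every minimizer satisfies
\begin{equation}\label{eq:main}
\big(\|\widehat\theta_j-\theta_j^*\|_q^q+\|\widehat\gamma_j-\gamma_j^*\|_q^q\big)^{1/q}\le CR_KB_n,\qquad q=1,2,
\end{equation}
where $R_K=\sigma/(c_\lambda c_*^2)$ and $B_n=(s^\circ)^{1/q}\sqrt{L/n}$.
\end{theorem}

The tuning parameters and the bound \eqref{eq:main} are those of Theorem 3.1 in \citet{dai}. Their failure probability has a further term $\delta_0$. It is not needed here, so every choice of $\delta_0$ is covered.

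Their sample size condition is asymptotic: $s^\circ\ll c_*^2\sqrt{n/\log(dK)}$. They regard $c_\lambda$ as a constant or, when following the dependence on $K$, as being of order $1/K$. In both cases $c_\lambda\gtrsim c_*$. Their condition therefore implies \eqref{eq:n} for large $n$, and their theorem follows. Section~\ref{sec:dis} discusses smaller $c_\lambda$.

\subsection{Consistency of the estimated energy}

The energy change $\Delta E_{j,k}$ caused by mutating site $j$ to state $k$ is a signed sum of distinct entries of $\Gamma^*$. Also, by convexity, passing to $\widetilde\gamma_{jr,kl}=(\widehat\gamma_{jr,kl}+\widehat\gamma_{rj,lk})/2$ cannot increase the sum of the $q$th powers of the errors. Since Theorem~\ref{thm:main} holds at all sites on one event, both corollaries of \citet{dai} follow.

\begin{corollary}
On the event of Theorem~\ref{thm:main}, the plug-in estimates satisfy $|\widehat{\Delta E}_{j,k}-\Delta E_{j,k}|\le CR_KB_n$ for all $j,k$, with $q=1$ in $B_n$. Moreover, with $R_K$ maximized over sites,
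\[
\sum_{j=1}^d\big(\|\widehat\theta_j-\theta_j^*\|_q^q+\|\widetilde\gamma_j-\gamma_j^*\|_q^q\big)\le d\,(CR_KB_n)^q,\qquad q=1,2.
\]
\end{corollary}

\section{Conclusions with Discussion}\label{sec:dis}

The sharp rate for the node-wise sparse group Lasso follows from a count of multisets, a Chernoff bound and convexity. When $s\ge K$, the proof for site $j$ uses only the regression at that site. The joint Potts law enters once, when $s<K$, to reconcile the ratio $s/s_g$ in $\lambda_g$ with the ratio $s^\circ/s_g^\circ$ in $L$.

\textit{Limitations and Challenges.} Theorem~\ref{thm:main} allows any $c_\lambda$, but if $c_\lambda/c_*\to0$, then \eqref{eq:n} asks for more than the condition printed in \citet{dai}. This lies outside the scalings they discuss, yet it does occur. The indicator of the reference state gives $c_\lambda\le P(z_r=0)/(K+1)$, which matters when $K$ diverges, and the proof of Lemma~\ref{lem:count} gives $c_\lambda\lesssim1/d$ when $s<K$. We do not claim that the printed condition suffices in that range. Section~\ref{sec:example} shows that it does not suffice for a general regression satisfying both assumptions at site $j$. Any analysis that uses only this regression must therefore restrict $c_\lambda$.

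\textit{Extensions and Future Directions.} The sampling step uses only that each block of a covariate vector has Euclidean norm at most one, so it is available for other regression models with such designs. It would be interesting to know whether the assumptions at the remaining sites allow \eqref{eq:n} to be weakened for very small $c_\lambda$.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We may assume $M_n<1$. Fix a site $j$, put $s_0=s/s_g$, and for $\Delta\in\R^{K\times p}$ define
\[
\Omega(\Delta)=\sum_{r=1}^d\{\|\Delta_{(r)}\|_1+\sqrt{s_0}\,\|\Delta_{(r)}\|_2\},
\qquad
\|\Delta\|_X^2=\frac1n\sum_{i=1}^n\|\Delta x_i\|_2^2 .
\]
Thus $\lambda\Omega$ is the penalty extended to the intercept block, and $\|\Delta x_i\|_1\le\|\Delta\|_1\le\Omega(\Delta)$. We work in the single ball $\{\Omega\le\rho\}$, where
\[
C_1=1200e^{2C_0},\qquad t=\lceil s_0\rceil,\qquad
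N=\Big\lceil\frac{C_1s^\circ}{t\,c_\lambda}\Big\rceil,\qquad
\rho=\frac{\lambda Nt}{c_*^2}.
\]
Since $t\le\min(2s_0,s,K^2)$ and $c_\lambda\le\Sigma_{11}=1$,
\begin{equation}\label{eq:Nt}
C_1s^\circ/c_\lambda\le Nt\le2C_1s^\circ/c_\lambda .
\end{equation}
Take $c=\eta/(260C_1)$. As $\sigma\le1/2$, $L\le10\log(dK)$ and $p\le dK$, condition \eqref{eq:n} gives
\begin{equation}\label{eq:small}
\rho\le1/c_*,\qquad \sqrt{2\log(p)/n}\le1/(Nt).
\end{equation}
This is the only use of \eqref{eq:n}.

\subsection{Curvature}

\begin{lemma}\label{lem:curv}
Let $\zeta\in\R^K$ and $\zeta_0=0$, and suppose that the probabilities $\pi_k\propto e^{\zeta_k}$, $0\le k\le K$, are all at least $c_*$. If $\|v\|_1\le1/c_*$, then
\[
\psi(\zeta+v)-\psi(\zeta)-\nabla\psi(\zeta)^\T v\ge c_*^2\|v\|_2^2/12 .
\]
\end{lemma}

\begin{proof}
Put $v_0=0$, $w_k=v_k-\sum_l\pi_lv_l$ and $g(u)=e^u-1-u$. The left side equals $\log\{1+\sum_{k=0}^K\pi_kg(w_k)\}$. We have $g(u)\ge\min(|u|,u^2)/e$, because $g(-1)=1/e$, the ratio $g(u)/u^2$ is increasing, and $g$ is convex with $g(0)=0$.

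Let $b=\|v\|_\infty$. Since $v_k=w_k-w_0$, some $|w_k|$ is at least $b/2$. Also $\|v\|_2^2\le\min(b\|v\|_1,Kb^2)\le\min(b,b^2)/c_*$. With $\tau=c_*^2\|v\|_2^2\le1$, it follows that
\[
\sum_{k=0}^K\pi_kg(w_k)\ge\frac{c_*\min(b,b^2)}{4e}\ge\frac{\tau}{4e}.
\]
Finally, $\log\{1+\tau/(4e)\}\ge\tau/(4e+\tau)\ge\tau/12$.
\end{proof}

\subsection{Two-stage sampling}

A coordinate matrix has one entry equal to $1$ and all others $0$. Call a matrix an \emph{atom} if it is a sum of at most $t$ signed coordinate matrices from a single block, with repetitions allowed. In particular $0$ is an atom. Define
\[
\mathcal U=\Big\{\frac{\rho}{Nt}(A_1+\dots+A_N):\ A_1,\dots,A_N\text{ are atoms}\Big\}.
\]
Every $U\in\mathcal U$ has $\|U\|_1\le\rho$.

\begin{lemma}\label{lem:sample}
Fix the design. If $\Omega(\Delta)\le\rho$, there is a random $U\in\mathcal U$ with
\[
\E U=\Delta,\qquad \E\|U\|_X^2\le\|\Delta\|_X^2+3\rho^2/(Nt).
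\]
\end{lemma}

\begin{proof}
Let $m_r=\|\Delta_{(r)}\|_1+\sqrt{s_0}\|\Delta_{(r)}\|_2$, so that $\sum_rm_r\le\rho$. Draw an atom $A$ in two stages.
\begin{enumerate}
\item Choose block $r$ with probability $m_r/\rho$. With the remaining probability, set $A=0$.
\item Let $A$ be the sum of $t$ independent draws. For each position $\nu$ in block $r$, a draw equals $\sign(\Delta_\nu)$ times the coordinate matrix at $\nu$ with probability $|\Delta_\nu|/m_r$. Otherwise it is $0$.
\end{enumerate}
Given $r$, the mean of $A$ is $t\Delta_{(r)}/m_r$, placed in block $r$. Hence $\E A=t\Delta/\rho$, and
\[
\E(\|A\|_2^2\mid r)\le t+t^2\|\Delta_{(r)}\|_2^2/m_r^2\le t+t^2/s_0\le3t .
\]
Each block of $x_i$ contains at most one $1$, so $\|A\|_X\le\|A\|_2$. Form $U$ from $N$ independent copies of $A$. Then $\E U=\Delta$, and since variances add,
\[
\E\|U\|_X^2-\|\Delta\|_X^2\le\Big(\frac{\rho}{Nt}\Big)^2\cdot N\cdot3t .\qedhere
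\]
\end{proof}

\begin{lemma}\label{lem:count}
$\log|\mathcal U|\le3NtL$.
\end{lemma}

\begin{proof}
Each block carries at most $\binom{2K^2+t}{t}\le Q:=(3eK^2/t)^t$ atoms. An element of $\mathcal U$ is determined by a multiset of $N$ atoms, and there are at most $(e+edQ/N)^N$ such multisets. Thus
\[
\log|\mathcal U|\le N\log(e+ed/N)+Nt\log(3eK^2/t).
\]
From $s_0^\circ\le\max(t,K)$ and $t\le K^2$ we get $(s_0^\circ)^2\le tK^2$. This gives $L\ge\log(2e)$ and $\log(3eK^2/t)\le2\log(2eK^2/s_0^\circ)\le2L$. It remains to show that $\log(e+ed/N)\le tL$.

If $s\ge K$, then $s_0^\circ\le2t$ and $N\ge C_1s_g/2\ge s_g^\circ$. So $\log(e+ed/N)\le\log(2ed/s_g^\circ)\le tL$.

If $s<K$, it suffices to show $N\ge d$. Each site $r$ then has a state $l=l(r)\in[K]$ with no nonzero coupling. Its logit is the constant $\theta_{rl}^*$, so $|\theta_{rl}^*|\le C_0$ by Assumption~\ref{as:margin}. The variable
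\[
\xi_r=1-\textstyle\sum_kz_{rk}-e^{-\theta_{rl}^*}z_{rl}
\]
depends only on $z_r$, is bounded by $e^{C_0}$, and has mean zero given the other sites. The $\xi_r$ are therefore uncorrelated. Their sum over $r\ne j$ is a linear form in the covariate vector with intercept $d-1$, so
\[
c_\lambda(d-1)^2\le\E\Big(\sum_{r\ne j}\xi_r\Big)^2\le(d-1)e^{2C_0}.
\]
Hence $N\ge C_1/c_\lambda\ge d$.
\end{proof}

\subsection{A lower bound for the loss}

Let $\mathcal G_j$ be the event that, for every $i$, all $K+1$ conditional probabilities at site $j$ are at least $c_*$. It depends only on $x_1,\dots,x_n$. Put $a=c_*^2/24$.

\begin{lemma}\label{lem:loss}
On $\mathcal G_j$, outside an event of probability at most $3/p^2$,
\begin{equation}\label{eq:loss}
\ell(\Gamma^*+\Delta)-\ell(\Gamma^*)\ge ac_\lambda\|\Delta\|_2^2-\lambda\rho/2
\qquad\text{whenever }\Omega(\Delta)\le\rho .
\end{equation}
\end{lemma}

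\begin{proof}
Condition on a design in $\mathcal G_j$. This fixes $\sigma$, $\lambda$, $\rho$ and $\mathcal U$. The errors $\epsilon_i=y_i-\nabla\psi(\Gamma^*x_i)$ are independent and centered, with entries in $[-1,1]$. Write $Z(\Delta)=n^{-1}\sum_i\epsilon_i^\T\Delta x_i$.

The covariance matrix of $\epsilon_i$ has the form $\operatorname{diag}(\pi)-\pi\pi^\T$. Its $k$th absolute row sum is at most $2\pi_k(1-\pi_k)$, so its eigenvalues are at most $2\sigma^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E\exp(\epsilon_i^\T w)\le\exp(2\sigma^2\|w\|_2^2)\qquad\text{if }\|w\|_1\le1 .
\]
Take $w=\alpha Ux_i$ with $U\in\mathcal U$ and $\alpha=a/(2\sigma^2)$. This is allowed, because $\sigma^2\ge c_*/2$ and $\rho\le1/c_*$ give $\alpha\rho\le1$. We obtain
\[
\E\exp\big[n\alpha\{Z(U)-a\|U\|_X^2\}\big]\le1 .
\]
By Markov's inequality and Lemma~\ref{lem:count}, with probability at least $1-e^{-NtL}$, every $U\in\mathcal U$ satisfies
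\[
Z(U)-a\|U\|_X^2\le\frac{4NtL}{n\alpha}=\frac{192\sigma^2L}{n}\cdot\frac{Nt}{c_*^2}\le\frac{\lambda\rho}{8},
\]
where we used $\lambda\ge160\sigma\sqrt{L/n}$. Here $e^{-NtL}\le p^{-2}$, since $Nt\ge2s^\circ$ and $s^\circ L\ge s_g^\circ\log(ed/s_g^\circ)+K\ge\log(dK)$.

Now let $\Omega(\Delta)\le\rho$. Holding the data fixed, average the last display over the random $U$ of Lemma~\ref{lem:sample}. As $Z$ is linear and $a\rho^2/(Nt)=\lambda\rho/24$, this gives
\[
Z(\Delta)\le a\|\Delta\|_X^2+\lambda\rho/4 .
\]
By \eqref{eq:small}, Lemma~\ref{lem:curv} applies to each $v=\Delta x_i$. Therefore
\[
\ell(\Gamma^*+\Delta)-\ell(\Gamma^*)\ge2a\|\Delta\|_X^2-Z(\Delta)\ge a\|\Delta\|_X^2-\lambda\rho/4 .
\]

Finally, remove the conditioning. An average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $u$ with probability at most $2e^{-2nu^2}$ \citep{hoeffding}. So, with probability at least $1-2/p^2$, all entries of $n^{-1}\sum_ix_ix_i^\T-\Sigma$ are at most $\sqrt{2\log(p)/n}$ in absolute value. Assumption~\ref{as:eigen} and \eqref{eq:small} then give
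\[
a\|\Delta\|_X^2\ge ac_\lambda\|\Delta\|_2^2-a\|\Delta\|_1^2/(Nt)\ge ac_\lambda\|\Delta\|_2^2-\lambda\rho/24,
\]
which proves \eqref{eq:loss}.
\end{proof}

\subsection{Completion of the proof}

The event in Assumption~\ref{as:margin} implies every $\mathcal G_j$, and $d\le p$. Thus \eqref{eq:loss} holds at all sites with probability at least $1-M_n-3/p$. We work on this event.

Let $S$ be the support of $\gamma_j^*$ together with the $K$ intercept positions, and let $T$ be the set of blocks that meet $S$. Then $|S|\le s^\circ$ and $s_0|T|\le2s^\circ$. The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
h(\Gamma^*+\Delta)-h(\Gamma^*)
&\ge\lambda\Big\{\Omega(\Delta)-2\|\Delta_S\|_1-2\sqrt{s_0}\sum_{r\in T}\|\Delta_{(r)}\|_2\Big\}\\
&\ge\lambda\Omega(\Delta)-5\lambda\sqrt{s^\circ}\,\|\Delta\|_2 .
\end{align*}
By \eqref{eq:Nt} and $C_1\ge1200$,
\[
5\lambda\sqrt{s^\circ}\,\|\Delta\|_2\le\frac{ac_\lambda}{2}\|\Delta\|_2^2+\frac{300\lambda^2s^\circ}{c_\lambda c_*^2}
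\le\frac{ac_\lambda}{2}\|\Delta\|_2^2+\frac{\lambda\rho}{4}.
\]
Combining these two displays with \eqref{eq:loss}, we find
\begin{equation}\label{eq:final}
F(\Gamma^*+\Delta)-F(\Gamma^*)\ge\frac{ac_\lambda}{2}\|\Delta\|_2^2+\lambda\Omega(\Delta)-\frac34\lambda\rho
\qquad\text{whenever }\Omega(\Delta)\le\rho .
\end{equation}

The right side is positive when $\Omega(\Delta)=\rho$. The closed convex set $\{\Delta:F(\Gamma^*+\Delta)\le F(\Gamma^*)\}$ contains $0$ and misses this sphere, so it lies inside the ball. A minimizer therefore exists, and \eqref{eq:final} applies to the error $\widehat\Delta=\widehat\Gamma-\Gamma^*$ of any minimizer. Using \eqref{eq:Nt} again,
\[
\|\widehat\Delta\|_1\le\rho\le\frac{2C_1\lambda s^\circ}{c_\lambda c_*^2},
\qquad
\|\widehat\Delta\|_2^2\le\frac{36\lambda\rho}{c_\lambda c_*^2}\le\frac{72C_1\lambda^2s^\circ}{(c_\lambda c_*^2)^2}.
\]
Since $\lambda=80\sigma\eta^{-1}\sqrt{L/n}$, this is \eqref{eq:main} with $C=160C_1/\eta$. \qed

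\section{The role of $c_\lambda$ in the sample size}\label{sec:example}

This example is not used in the proof. It is a logistic regression that satisfies both assumptions at the response site, although its covariates do not follow a Potts law.

Let $K=1$, $n=m^3$ and $d-1=s=s_g=3m$, with $m\to\infty$. Split the covariates into sets $I_+$ and $I_-$ of sizes $2m$ and $m$. Take $\theta^*=0$, with $\gamma^*=1$ on $I_+$ and $\gamma^*=-2$ on $I_-$. The covariate vector $z$ is zero with probability $1/2$ and all ones with probability $m^{-2}$. Otherwise it has a single $1$ in each of $I_+$ and $I_-$, placed uniformly and independently. The logit is always $0$ or $-1$, so $c_*\asymp1$.

We may take $c_\lambda\asymp1/m$. Indeed, for $f=\theta+u^\T z$ we have $\theta^2\le2\E f^2$, and hence $\E(u^\T z)^2\le6\E f^2$. If the entries of $u$ on $I_\pm$ have means $\bar u_\pm$ and variances $V_\pm$, then
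\[
\E(u^\T z)^2=(\tfrac12-m^{-2})\{V_++V_-+(\bar u_++\bar u_-)^2\}+(2\bar u_++\bar u_-)^2\gtrsim\|u\|_2^2/m .
\]
The condition $s^\circ\ll c_*^2\sqrt{n/\log(dK)}$ holds, $\lambda\asymp m^{-3/2}$, and $R_KB_n\asymp\sqrt m$ for $q=1$.

Now move $\gamma$ in the direction $-\sign(\gamma^*)$. Only the all-ones observations are affected. The loss changes at rate at most $m\widehat\pi$, where $\widehat\pi=O_P(m^{-2})$ is their sample frequency. If at least $2m$ entries of $\gamma$ have the same sign as in $\gamma^*$, the penalty $2\lambda\|\gamma\|_1$ decreases at rate at least $2\lambda m$. With probability tending to one, $\widehat\pi<2\lambda$, so no such $\gamma$ is a minimizer. Hence $\|\widehat\gamma-\gamma^*\|_1\ge m$, and \eqref{eq:main} fails.

\end{document}
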